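\documentclass[twoside]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\def\E{\mathbb{E}}
\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}
\def\I{\mathbf{I}}

\title{A Coin-Toss Proof of Structure Preservation\\ for Mixup Synthetic Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixup synthesizes data by taking random affine combinations of two instances. Lee, Im and Kim showed that suitably chosen expanded beta weights preserve variances and covariances, and keep the mean and variance within each category close to their original values. We give a short, self-contained proof of this theorem. A variance-preserving weight has the same first two moments as a coin toss. Every quadratic statistic therefore has the expectation it would have if one of the two instances were simply copied, and the marginal and conditional results both follow from this one identity. We also correct two points in the published statement and prove it for exactly the range of the tolerance parameter in which it is true.
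\end{abstract}

\section{INTRODUCTION}

Mixup \citep{zhang2018} creates a new instance as a randomly weighted average of two observed ones. With weights in $[0,1]$ the averages are less dispersed than the observations, which is a drawback when they are meant to stand in for the original data. \citet{lee2025} removed this drawback by stretching the beta distribution beyond $[0,1]$. Their main result (Theorems~10 and~11 there) gives two conditions on its parameters. The first preserves the (co)variance, and the second controls the mean and variance within each category up to a tolerance $\delta$.

Their proof treats the statistics one at a time. It expands the covariance, the conditional mean and the conditional second moment, the last two separately on the two events that decide which instance supplies the label. It then recombines the terms into a conditional variance, and uses a further lemma to place the resulting coefficient in $[0,1]$.

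These expansions can be avoided. Let $T$ be the weight of the instance that does \emph{not} supply the label. The first parameter condition says that $\E[T^2]=\E[T]$, so a polynomial of degree two cannot distinguish $T$ from a Bernoulli variable. With a Bernoulli weight nothing is averaged: an instance either keeps its continuous values or receives those of an independent instance. Our contributions are the following.

\begin{itemize}
\item We prove one identity (Lemma~\ref{lem:coin}) that takes the place of the separate moment calculations and of the lemma on the range of the coefficient.
\item We deduce the theorem of \citet{lee2025} (Theorem~\ref{thm:main}), using nothing else but the density, mean and variance of the beta distribution. Their conditional results for general weights are obtained on the way.
\item We show that the published statement needs two corrections: its equality for the mean gap should be an inequality, and its variance bound fails for $\delta$ close to $1$. Theorem~\ref{thm:main} covers every choice of parameters for which either assertion holds for all data distributions (Sec.~\ref{sec:example}).
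\end{itemize}

\section{RELATED WORK}

\subsection{Symmetry in Mixup}

Exchanging the two instances so that one plays a distinguished role is a known device. \citet{huszar2017} used it to rewrite the mixup loss with unmixed labels; see Proposition~1 of \citet{shimada2019}. \citet{berthelot2019} replace a weight $\lambda$ by $\max\{\lambda,1-\lambda\}$, and \citet{carratino2022} use the same folding to express mixup as a perturbation of one instance, whose covariance they then compute. Our proof begins with such an exchange. Its second step, replacing a random variable by a simpler one with the same first two moments, is a classical idea familiar from \citet{lindeberg1922}.

\subsection{Moments of Synthetic Data}

The effect of mixup on marginal covariances has been computed several times, for example by \citet[Appendix~B.2.2]{yao2022} and \citet[Proposition~B.1]{kim2026}. For the conditional bounds, the only earlier proof we know is that of \citet{lee2025}. The variable $T$ and the relation $\E[T^2]=\E[T]$ appear in their proof of Theorem~6, where they simplify a second moment that has already been expanded. The formulas of Corollary~\ref{cor:gap} are also derived there, and our evaluation of the beta integrals is a condensed form of theirs. What we add is the reduction to a coin toss, made before any moment of the data is computed.

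\section{PROPERTIES OF MIXUP DATA}\label{sec:properties}

In this section the weight distribution is arbitrary. All proofs are given in Appendix~\ref{app:proofs}.

\subsection{Generation of Synthetic Data}

Let $D_1=(X_1,Y_1,L_1)$ and $D_2=(X_2,Y_2,L_2)$ be independent copies of $(X,Y,L)\sim\mathfrak{D}$, where $X,Y$ are real and $L$ is categorical. The real weights $(W^X,W^Y,W^L)$ may depend on one another but are independent of $(D_1,D_2)$. We assume that $X,Y,W^X,W^Y$ have finite second moments. For a cut point $\tau\in\mathbb{R}$, the synthetic instance is
\[
\tilde X=W^XX_1+(1-W^X)X_2,\qquad
\tilde Y=W^YY_1+(1-W^Y)Y_2,\qquad
\tilde L=\begin{cases}L_1&\text{if }W^L\ge\tau,\\ L_2&\text{if }W^L<\tau.\end{cases}
\]
By independence, $\tilde X$ and $\tilde Y$ have finite second moments too. Following \citet{lee2025}, we call this the \emph{general-weight} scheme, and call it \emph{standard} when all three weights equal a single variable $W$.

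\begin{definition}
The weight of the instance that does not supply the label, and its mean, are
\[
T=(1-W^X)\,\I\{W^L\ge\tau\}+W^X\,\I\{W^L<\tau\},\qquad u=\E[T].
\]
\end{definition}

This $u$ is the function $u(W^X,W^L,\tau)$ of \citet{lee2025}. Throughout, $l$ is a category with $\Pr\{L=l\}>0$. We write $(\mu,\sigma^2)$, $(\mu_l,\sigma_l^2)$ and $(\tilde\mu_l,\tilde\sigma_l^2)$ for the mean and variance of $X$, of $X$ given $L=l$, and of $\tilde X$ given $\tilde L=l$, respectively. A term with the factor $\Pr\{L\ne l\}$ is read as zero when that probability is zero.

\subsection{Continuous Variable}

The whole argument rests on the following lemma.

\begin{lemma}[Coin Toss]\label{lem:coin}
Let $Z=X$ under the general-weight scheme, or $Z=(X,Y)$ under the standard scheme, and let $\tilde Z$ be its synthetic version. Suppose that
\begin{equation}\label{eq:moment}
\E\big[(W^X)^2\big]=\E\big[W^X\big].
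\end{equation}
Then $u\in[0,1]$, and every polynomial $f$ of degree at most two satisfies
\begin{align}
\E[f(\tilde Z)]&=\E[f(Z)],\label{eq:marginal}\\
\E[f(\tilde Z)\mid\tilde L=l]&=(1-u)\,\E[f(Z)\mid L=l]+u\,\E[f(Z)].\label{eq:conditional}
\end{align}
For affine $f$, both identities hold without \eqref{eq:moment}.
\end{lemma}

Identity \eqref{eq:marginal} says that the means, variances and covariance of the coordinates of $Z$ are preserved.

\subsection{Continuous Variable Given a Categorical Variable}

Identity \eqref{eq:conditional} says that, up to second moments, a synthetic category is a mixture of the original category and the whole population in proportions $1-u$ and $u$. The usual formulas for the mean and variance of a mixture therefore apply.

\begin{corollary}[Conditional Gaps]\label{cor:gap}
Under the general-weight scheme,
\begin{equation}\label{eq:mean}
\tilde\mu_l-\mu_l=u(\mu-\mu_l)=u\Pr\{L\ne l\}\big(\E[X\mid L\ne l]-\mu_l\big).
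\end{equation}
If \eqref{eq:moment} holds, then also
\begin{equation}\label{eq:var}
\tilde\sigma_l^2-\sigma_l^2=u(\sigma^2-\sigma_l^2)+u(1-u)(\mu-\mu_l)^2.
\end{equation}
\end{corollary}

Theorem~4 and Corollary~5 of \citet{lee2025} are forms of \eqref{eq:mean}, and their Theorem~6 is the triangle inequality applied to \eqref{eq:var}.

\section{STRUCTURE-PRESERVING WEIGHT DISTRIBUTION}\label{sec:epbeta}

We now specialize to the weights proposed by \citet{lee2025}.

\begin{definition}[Expanded Beta Distribution]
For $\alpha,\beta>0$ and $\epsilon_0,\epsilon_1\ge0$, put $s=1+\epsilon_0+\epsilon_1$. Then $\operatorname{EpBeta}(\alpha,\beta;\epsilon_0,\epsilon_1)$ is the law of $W=sV-\epsilon_0$, where $V\sim\operatorname{Beta}(\alpha,\beta)$.
\end{definition}

Write $B(x;\alpha,\beta)=\int_0^x t^{\alpha-1}(1-t)^{\beta-1}\,dt$ and $\tilde\epsilon=(1/2+\epsilon_0)/s$. The next statement is their Theorems~10 and~11, with the two corrections.

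\begin{theorem}[Structure Preservation]\label{thm:main}
Consider the standard scheme with $W\sim\operatorname{EpBeta}(\alpha,\beta;\epsilon_0,\epsilon_1)$, where
\begin{equation}\label{eq:c1}
(1+\epsilon_1-\epsilon_0\beta/\alpha)\,(1+\epsilon_0-\epsilon_1\alpha/\beta)\,(1+\alpha+\beta)=s^2.
\end{equation}
Then $\Var[\tilde X]=\Var[X]$ and $\Cov[\tilde X,\tilde Y]=\Cov[X,Y]$. Suppose further that $\tau=1/2$ and that $\delta\in[0,1]$ satisfies
\begin{equation}\label{eq:c2}
\frac{1+\epsilon_0-\epsilon_1\alpha/\beta}{1+\alpha/\beta}
+\frac{2s}{1+\beta/\alpha}\,\frac{B(\tilde\epsilon;\alpha+1,\beta)}{B(1;\alpha+1,\beta)}
-(1+2\epsilon_0)\,\frac{B(\tilde\epsilon;\alpha,\beta)}{B(1;\alpha,\beta)}\le\delta.
\end{equation}
Then the left side of \eqref{eq:c2} equals $u$ and lies in $[0,1/2]$, and the following hold.
\begin{enumerate}
\item The conditional mean satisfies
\begin{equation}\label{eq:meanbound}
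|\tilde\mu_l-\mu_l|\le\delta\,\Pr\{L\ne l\}\,\big|\mu_l-\E[X\mid L\ne l]\big|,
\end{equation}
with equality if \eqref{eq:c2} is an equality.
\item If $\delta\le1-u$, and in particular if $\delta\le1/2$ or \eqref{eq:c2} is an equality, the conditional variance satisfies
\begin{equation}\label{eq:varbound}
|\tilde\sigma_l^2-\sigma_l^2|\le\delta\,|\sigma_l^2-\sigma^2|+\delta(1-\delta)(\mu_l-\mu)^2.
\end{equation}
\end{enumerate}
\end{theorem}

The condition $\delta\le1-u$ excludes no weight distribution. Since $u\le1/2$, a tolerance $\delta>1/2$ can always be lowered to $1/2$ without violating \eqref{eq:c2}. Thus, for every $\delta\in[0,1]$ satisfying \eqref{eq:c2}, both bounds hold with $\min\{\delta,1/2\}$ in place of $\delta$.

\section{AN EXAMPLE}\label{sec:example}

Theorem~11 of \citet{lee2025} asserts equality in \eqref{eq:meanbound}, together with \eqref{eq:varbound}, for all $\delta\in[u,1]$. The proof given there derives only an inequality for the mean, and for the variance it verifies $u(1-u)\le\delta$ where $u(1-u)\le\delta(1-\delta)$ is needed. One data distribution shows that the qualifications in Theorem~\ref{thm:main} cannot be relaxed.

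Let $L$ be uniform on $\{1,2\}$. Let $X$ be normal with mean $1$ and variance $3$ given $L=1$, and normal with mean $-1$ and variance $1$ given $L=2$. Then $\mu=0$, $\mu_1=1$ and $\sigma^2=\sigma_1^2=3$. Take $l=1$ and any parameters satisfying \eqref{eq:c1}. By Corollary~\ref{cor:gap}, the left sides of \eqref{eq:meanbound} and \eqref{eq:varbound} are $u$ and $u(1-u)$, while the right sides are $\delta$ and $\delta(1-\delta)$. Hence equality in \eqref{eq:meanbound} fails for every $\delta>u$, and \eqref{eq:varbound} fails for every $\delta>1-u$.

For instance, $\alpha=\beta=1$ and $\epsilon_0=\epsilon_1=(\sqrt3-1)/2$ satisfy \eqref{eq:c1}. Here $T$ is uniform on $[(1-\sqrt3)/2,\,1/2]$, so $u=(2-\sqrt3)/4$ and the variance gap is $1/16$. The published bound at $\delta=1$ is $0$. The experiments of \citet{lee2025} use small $\delta$ and are unaffected.

\section{CONCLUSION}

As far as first and second moments are concerned, variance-preserving mixup keeps the label of an instance and redraws its continuous values from the population with probability $u$. This description gives the structure-preservation theorem directly. The beta distribution enters only in recognizing the two parameter conditions as $\E[W^2]=\E[W]$ and $u\le\delta$.

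\begin{thebibliography}{9}

\bibitem[Berthelot et~al.(2019)]{berthelot2019}
D.~Berthelot, N.~Carlini, I.~Goodfellow, N.~Papernot, A.~Oliver and C.~Raffel.
MixMatch: A holistic approach to semi-supervised learning. \emph{NeurIPS}, 2019.

\bibitem[Carratino et~al.(2022)]{carratino2022}
L.~Carratino, M.~Ciss\'e, R.~Jenatton and J.-P.~Vert.
On mixup regularization. \emph{Journal of Machine Learning Research}, 23, 2022. arXiv:2006.06049.

\bibitem[Husz\'ar(2017)]{huszar2017}
F.~Husz\'ar. mixup: Data-dependent data augmentation. Blog post, 2017.
\url{https://www.inference.vc/mixup-data-dependent-data-augmentation}.

\bibitem[Kim et~al.(2026)]{kim2026}
M.~Kim, G.~Cho, J.~Lee and G.~Nam.
Rationale distribution distillation via flow matching for distributional continuous latent reasoning. arXiv:2610.19871, 2026.

\bibitem[Lee et~al.(2025)]{lee2025}
C.~Lee, J.~Im and J.~H.~T.~Kim.
A generalized theory of mixup for structure-preserving synthetic data. \emph{AISTATS}, PMLR 258:685--693, 2025. arXiv:2503.02645.

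\bibitem[Lindeberg(1922)]{lindeberg1922}
J.~W.~Lindeberg.
Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. \emph{Mathematische Zeitschrift}, 15:211--225, 1922.

\bibitem[Shimada et~al.(2019)]{shimada2019}
T.~Shimada, S.~Yamaguchi, K.~Hayashi and S.~Kobayashi.
Data interpolating prediction: Alternative interpretation of mixup. arXiv:1906.08412, 2019.

\bibitem[Yao et~al.(2022)]{yao2022}
H.~Yao, Y.~Wang, S.~Li, L.~Zhang, W.~Liang, J.~Zou and C.~Finn.
Improving out-of-distribution robustness via selective augmentation. \emph{ICML}, 2022. arXiv:2201.00299.

\bibitem[Zhang et~al.(2018)]{zhang2018}
H.~Zhang, M.~Cisse, Y.~N.~Dauphin and D.~Lopez-Paz.
mixup: Beyond empirical risk minimization. \emph{ICLR}, 2018. arXiv:1710.09412.

\end{thebibliography}

\appendix

\section{PROOFS}\label{app:proofs}

\subsection{Proofs for Sec.~\ref{sec:properties}}

\begin{proof}[Proof of Lemma~\ref{lem:coin}]
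Let $D$ be the instance that supplies the label and $D'$ the other one. Given the weights, $(D,D')$ is either $(D_1,D_2)$ or $(D_2,D_1)$, and both pairs have law $\mathfrak{D}\otimes\mathfrak{D}$. So $D,D'\sim\mathfrak{D}$, the variables $D,D',T$ are independent, and in terms of the components of $D$ and $D'$,
\[
\tilde L=L,\qquad \tilde Z=(1-T)Z+TZ'.
\]
By \eqref{eq:moment}, $T(1-T)=W^X(1-W^X)$ has mean zero, so $\E[T^2]=\E[T]=u$. In particular $u(1-u)=\Var[T]\ge0$, which gives $u\in[0,1]$. Moreover, the identity
\[
\E[q(T)]=(1-u)\,q(0)+u\,q(1)
\]
holds for $q(t)=1,t,t^2$, and hence for every polynomial $q$ of degree at most two. Holding $D,D'$ fixed and taking $q(t)=f((1-t)Z+tZ')$, we get
\[
\E[f(\tilde Z)\mid D,D']=(1-u)f(Z)+uf(Z').
\]
Taking expectations gives \eqref{eq:marginal}. Taking them given $L=l$, an event independent of $Z'$, gives \eqref{eq:conditional}. If $f$ is affine then so is $q$, and \eqref{eq:moment} is not needed.
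\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
Taking $f(x)=x-\mu_l$ in \eqref{eq:conditional} gives the first equality of \eqref{eq:mean}, and the second is the law of total expectation. Taking $f(x)=(x-\mu_l)^2$ then gives
\[
\tilde\sigma_l^2+u^2(\mu-\mu_l)^2=(1-u)\sigma_l^2+u\big(\sigma^2+(\mu-\mu_l)^2\big),
\]
which is \eqref{eq:var}.
\end{proof}

\subsection{Proof for Sec.~\ref{sec:epbeta}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
From the mean and variance of the beta distribution,
\[
\E[W]=\frac{(1+\epsilon_1)\alpha-\epsilon_0\beta}{\alpha+\beta},\qquad
\E[1-W]=\frac{(1+\epsilon_0)\beta-\epsilon_1\alpha}{\alpha+\beta},\qquad
\Var[V]=\frac{\alpha\beta}{(\alpha+\beta)^2(1+\alpha+\beta)}.
\]
Multiplying \eqref{eq:c1} by $\Var[V]$ turns it into $\E[W]\,\E[1-W]=\Var[W]$, which is \eqref{eq:moment}. The variance and covariance are therefore preserved, by \eqref{eq:marginal}.

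For $\tau=1/2$ we have $T=\min\{W,1-W\}\le1/2$, so Lemma~\ref{lem:coin} gives $u\in[0,1/2]$. Also $T=1-W+(2W-1)\,\I\{W<1/2\}$, whence
\[
u=\E[1-W]+2s\,\E\big[V\,\I\{V<\tilde\epsilon\}\big]-(1+2\epsilon_0)\Pr\{V<\tilde\epsilon\}.
\]
This is the left side of \eqref{eq:c2}, term by term, because $v$ times the $\operatorname{Beta}(\alpha,\beta)$ density is $\alpha/(\alpha+\beta)$ times the $\operatorname{Beta}(\alpha+1,\beta)$ density.

Thus $0\le u\le\delta$, and \eqref{eq:mean} gives \eqref{eq:meanbound}, with equality if $u=\delta$. If also $\delta\le1-u$, then
\[
\delta(1-\delta)-u(1-u)=(\delta-u)(1-u-\delta)\ge0,
\]
and \eqref{eq:varbound} follows from \eqref{eq:var} by the triangle inequality.
\end{proof}

\end{document}
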